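# Signal, Noise, and Indistinguishable Subsets under Arbitrary and Stationary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranked list of test statistics begins with a run of signals, continues with a mixed stretch, and ends with a run of noise. For independent normal observations, Jeng (2013) found the two phase boundaries that decide which of these subsets exist. We ask which boundaries correlation can produce. The noise is Gaussian with unit variances, and the signals are sparse, equally strong and randomly placed. We characterize all phase diagrams that can occur, and we find the exact limit of the worst-case probability that the list begins with $j$ signals, for $j=1$ or $j$ small relative to the number of signals. General correlation can greatly delay the appearance of the signal subset. Stationary correlation cannot: under polynomial sparsity, independence is least favourable among all stationary Gaussian noises, up to $o(1)$ in the signal mean and without any mixing condition. For stationary noise we also give a cut-off that controls the family-wise error in finite samples and attains both boundaries to first order without knowing the covariance.

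**Keywords**: Phase diagram; Least favourable dependence; Gaussian level sets; Noise stability; Multiple testing; All-pass filter.

## 1 Introduction

Follow-up studies usually start from the top of a ranked list, so it matters how far down the list one can go before meeting noise, and how far one must go to collect every signal. Jeng (2013) used these two positions to divide the list into the signal, indistinguishable, and noise subsets. The theory in that paper assumes independence, while the genomic statistics to which it is applied are correlated.

We study the same subsets in the model
$$X_i=Z_i+\mu 1_{\{i\in S_1\}},\qquad i=1,\dots,n,\qquad Z\sim N(0,\Sigma),\quad \mu>0. \tag{1}$$
The signal set $S_1$ is uniformly distributed over the subsets of size $s$ and is independent of $Z$. Its complement is $S_0$. Let $\mathcal C_n$ be the set of all $n\times n$ correlation matrices, singular ones included, and let $\mathcal T_n$ be the set of Toeplitz correlation matrices. We call the noise *stationary* if $\Sigma\in\mathcal T_n$. The matrix may change arbitrarily with $n$. The separation points are
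$$d_*=\#\{i\in S_1: X_i>\max_{l\in S_0}X_l\},\qquad d_{**}=\#\{i: X_i\ge \min_{l\in S_1}X_l\}.$$
The signal subset exists when $d_*\ge1$, the indistinguishable subset when $d_{**}>s$, and the noise subset when $d_{**}<n$. We often use the calibration
$$s=\lfloor n^{1-\beta}\rfloor,\quad 0<\beta<1,\qquad \mu=\sqrt{2r\log n},\quad r>0. \tag{2}$$
Under independence, the signal subset appears at $\sqrt r=1-\sqrt{1-\beta}$ and the indistinguishable subset disappears at $\sqrt r=1+\sqrt{1-\beta}$ (Jeng 2013; see also Donoho and Jin 2004, Ji and Jin 2012).

Work on dependence has mostly started from a condition on $\Sigma$. Gao and Stoev (2020) showed that the second boundary remains the exact-recovery boundary for thresholding when the dependence is uniformly decreasing. Hall and Jin (2008, 2010) and Kotekal and Gao (2021) obtained detection limits for structured families of covariances. Jeng, Zhang and Tzeng (2019) and Jeng and Hu (2020) gave sufficient conditions for retaining most signals under dependence. These results do not determine the range of behaviour of $d_*$ and $d_{**}$. The point $d_*$ is the harder one. A union bound shows that correlation cannot raise the second boundary. The signal subset, however, depends on some signals receiving unusually large noise, and correlation can remove that help.

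In this paper we reverse the question and ask which phase diagrams are possible at all. Under (1) and (2), each diagram is generated by one function $q$ on $[0,1]$. The only constraints are that $q^2$ is nonincreasing, 1-Lipschitz and zero at 1. In the worst case the signal subset needs $r>\beta$. Stationarity alone lowers this to the independent value $(1-\sqrt{1-\beta})^2$, and the agreement with independence holds to within $o(1)$ in $\mu$. To our knowledge these results are new.

The closest probabilistic work is Chatterjee, Dembo and Ding (2013), on level sets of Gaussian fields; see also Ding, Eldan and Zhai (2015) and Ota (2026) on near-maximizers. We borrow their rotation of two independent copies of the field. Their Theorem 1.1 implies the first-order form of our Lemma A.1 for $j=1$. Their Theorem 1.6 gives the size of level sets when the maximum is as large, to first order, as under independence. For stationary noise with a smaller maximum, these results do not yield the independent boundary. We obtain it from a stronger inequality, Lemma A.2, which uses the fact that the location of a stationary maximum can be made nearly uniform.

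Section 2 presents the existence results. Section 3 treats identification under unknown stationary noise. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Existence of the Three Subsets under Dependence

We begin with stationary noise. Long memory, periodicity and perfect correlation are all allowed. Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 2.1.** *Assume model (1) with $s\le n/2$. Let $j=j_n\ge1$ be integers with $\log(s/j)/\log n\to\gamma\in(0,1)$, and put*
$$\mu^*=\sqrt{2\log n}-\sqrt{2\log(s/j)}.$$
*Fix $\epsilon>0$. If $\mu\ge\mu^*+\epsilon$, then*
$$\inf_{\Sigma\in\mathcal T_n}P(d_*\ge j)\to1.$$
*If $\mu\le\mu^*-\epsilon$ and the noise is independent, then $P(d_*\ge j)\to0$.*

Thus independence is asymptotically least favourable for both the existence and the size of the signal subset. Without stationarity, the worst case has a different location and a transition of constant width.

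**Theorem 2.2.** *Assume model (1) with $s/n\to0$, and let $j=j_n\ge1$ be integers with $(j-1)/s\to0$. Then*
$$\sup_{\mu>0}\Big|\inf_{\Sigma\in\mathcal C_n}P(d_*\ge j)-\Phi\Big(\mu-\sqrt{2\log(jn/s)}\Big)\Big|\to0.$$

For $j=1$, the worst correlation makes $s$ signals among $n$ observations behave like one signal among $n/s$ independent observations. Both theorems rely on the random placement of the signals, and the next result shows what happens without it.

**Proposition 2.1.** *Assume (2), but let $S_1$ in (1) be nonrandom. The infimum of $P(d_*\ge1)$ over all $S_1$ of size $s$ and all $\Sigma\in\mathcal T_n$ tends to 1 if $r>\beta$ and to 0 if $r<\beta$. With $\mathcal C_n$ in place of $\mathcal T_n$, the critical value is $r=1$.*

The worst-case critical values of $r$ for the signal subset are therefore as follows.

| | Random positions | Least favourable positions |
|---|---|---|
| Stationary noise | $(1-\sqrt{1-\beta})^2$ | $\beta$ |
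| Arbitrary correlation | $\beta$ | $1$ |

### 2.1 All Possible Phase Diagrams

Let $Z_{[1]}\ge\dots\ge Z_{[n]}$ be the ordered noise values, and put $m_k=EZ_{[k]}$ and $m_k^+=\max(m_k,0)$. We say that a sequence $\Sigma_n$ has *profile* $q$ if
$$m^+_{\lceil n^b\rceil}\big/\sqrt{2\log n}\to q(b)\qquad\text{for every } b\in[0,1].$$
Independent noise has profile $\sqrt{1-b}$.

**Theorem 2.3.**

*(a) Every sequence $\Sigma_n\in\mathcal C_n$ has a subsequence with a profile. A function $q:[0,1]\to[0,\infty)$ is a profile if and only if*
$$q(1)=0\quad\text{and}\quad 0\le q(b)^2-q(b')^2\le b'-b\quad\text{for all } b\le b'. \tag{3}$$

*(b) Assume (1) and (2), and let $\Sigma_n$ have profile $q$. The noise subset exists with probability tending to 1. For $0\le c<1-\beta$,*
$$P(d_*\ge n^c)\to\begin{cases}1,&\sqrt r>q(0)-q(\beta+c),\\ 0,&\sqrt r<q(0)-q(\beta+c).\end{cases}$$
*For $0\le c<1$,*
$$P(d_{**}-s\ge n^c)\to\begin{cases}1,&\sqrt r<q(c)+q(\beta),\\ 0,&\sqrt r>q(c)+q(\beta).\end{cases}$$

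*(c) If the noise is stationary, then $q(b)/\sqrt{1-b}$ is nondecreasing on $[0,1)$. For a given $\beta\in(0,1)$, the pairs $(x,y)=(q(0),q(\beta))$ produced by stationary noise are exactly those with*
$$0\le x\sqrt{1-\beta}\le y\le\min\{x,\sqrt{1-\beta}\}.$$

Taking $c=0$ gives the two phase boundaries,
$$\sqrt r=q(0)-q(\beta)\qquad\text{and}\qquad\sqrt r=q(0)+q(\beta).$$
On the $\sqrt r$ scale they are always mirror images about a horizontal line. Moreover, if the upper boundary takes its independent value at a single $\beta$, then $q(0)=1$, and (3) forces the whole diagram to be the independent one. This special case corresponds to Theorem 1.6 of Chatterjee, Dembo and Ding (2013).

### 2.2 Two Examples

Let $\lceil n^\beta\rceil$ coordinates of $Z$ be independent, and let all the others equal one further independent variable. The profile is $\sqrt{(\beta-b)^+}$, and at sparsity $\beta$ the two boundaries meet at $r=\beta$. Below this value the list is headed by noise, and above it the separation is perfect. For $\beta=3/4$, the signal subset needs $r>3/4$, compared with $r>1/4$ under independence.

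For a stationary example, let $\sigma\in[0,1]$, $\gamma\in(0,1]$, and
$$Z_i=\sigma\zeta_i+\sqrt{1-\sigma^2}\,\xi. \tag{4}$$
Here $\zeta$ has period $\lceil n^\gamma\rceil$, and $\xi$ and the values of $\zeta$ within one period are independent standard normals. Each value of $\zeta$ occurs $n^{1-\gamma+o(1)}$ times, so the profile is $\sigma\sqrt{\min(\gamma,1-b)}$.

## 3 Identification of the Signal Subset under Stationary Noise

The first threshold of Jeng (2013) is of Bonferroni type. A cut-off at $(1+o(1))\sqrt{2\log n}$ finds no signal when $\sqrt r<1-q(\beta)$. It can therefore miss the whole signal subset when $q(0)<1$. To do better, we estimate the height of the noise maximum from the same data.

We use a filter whose frequency response has modulus almost exactly one and whose coefficients are all small. Such a filter nearly preserves the law of any stationary Gaussian noise, but it flattens sparse signals. Changing phases while keeping the spectrum is the idea behind surrogate time series (Theiler et al. 1992), and similar filters are used in communications to smear impulses.

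Let $n\ge12$, $\ell=\lfloor n/12\rfloor$ and $\eta=2^{1-3\ell}$. Let $J_t(\ell)$ be the real Bessel coefficients in $e^{\mathrm i\ell\sin\omega}=\sum_{t\in\mathbb Z}J_t(\ell)e^{\mathrm it\omega}$. Define
$$a_t=\frac{J_t(\ell)}{1-\eta}1_{\{|t|\le3\ell\}},\qquad \tilde X_i=\sum_ta_tX_{i+t}\quad\text{for } i\in H=\{3\ell+1,\dots,n-3\ell\}.$$
For a tolerance level $\alpha\in(0,1)$, put
$$\hat t=\max_{i\in H}|\tilde X_i|+2\bar\Phi^{-1}(\alpha/3),\qquad \hat d_*=\#\{i:X_i>\hat t\}.$$
The convolution takes $O(n\log n)$ operations. False positives are controlled with no condition on the number, size or position of the signals.

**Theorem 3.1.** *Let $X$ be Gaussian with any mean vector and any covariance $\Sigma\in\mathcal T_n$, $n\ge12$. Then*
$$P(X_i>\hat t\text{ for some } i\text{ with } EX_i\le0)\le\alpha.$$
*In particular, $P(\hat d_*\le d_*)\ge1-\alpha$ in model (1).*

The same cut-off reaches both boundaries of the unknown phase diagram.

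**Theorem 3.2.** *Assume (1) and (2), and let $\alpha=\alpha_n\to0$ with $\log(1/\alpha_n)=o(\log n)$. Let $\Sigma_n\in\mathcal T_n$ have profile $q$.*

*(a) If $0\le c<1-\beta$ and $\sqrt r>q(0)-q(\beta+c)$, then $P(n^c\le\hat d_*\le d_*)\to1$.*

*(b) If $\sqrt r>q(0)+q(\beta)$, then $P(\{i:X_i>\hat t\}=S_1)\to1$.*

*Consequently, $\inf_{\Sigma\in\mathcal T_n}P(1\le\hat d_*\le d_*)\to1$ whenever $r>(1-\sqrt{1-\beta})^2$.*

By Theorem 2.3(b), no cut-off on the ranked list achieves (a) or (b) when the corresponding inequality for $\sqrt r$ is strictly reversed, even if the signal labels are known.

## 4 Further Discussion

Jeng (2013) suggested using the three subsets to plan sample sizes. Theorem 2.1 shows that, for randomly placed signals, a plan for the signal subset calculated under independence remains asymptotically sufficient under every stationary Gaussian noise. Theorem 2.2 gives the signal strength needed when stationarity is dropped.

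The results have several limits. They concern the ranking by the marginal statistics, and a known covariance may allow a better ranking (Hall and Jin 2010). For stationary noise, Theorem 2.3(c) describes the possible boundaries at each $\beta$, but it does not characterize the entire function $q$. The additive margin in $\hat t$ is conservative at moderate $n$, and no numerical study is included. Finally, we give no estimator of $d_{**}$ when the indistinguishable subset is present.

## Appendix: Proofs

Put $A_k=\sqrt{2\log(n/k)}$ and $A=A_1$. Let $T_k(Z)$ be the index set of the $k$ largest coordinates of $Z$, with ties broken by index. Let $Z^R_{[j]}$ be the $j$th largest of $(Z_i)_{i\in R}$. Then
$$\{d_*\ge j\}=\{\mu+Z^{S_1}_{[j]}>Z^{S_0}_{[1]}\},\qquad \{d_{**}-s\ge j\}=\{Z^{S_0}_{[j]}+(-Z)^{S_1}_{[1]}\ge\mu\}. \tag{5}$$
We write "w.h.p." for "with probability tending to 1". To prove a statement uniformly in $\Sigma$, we take an arbitrary sequence $\Sigma_n$ and pass to subsequences as needed.

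We use the following classical results. Here $G,G''$ are independent standard Gaussian vectors, $\xi,\xi'$ are independent standard normals, $0<\theta<1$, $\bar\theta=\sqrt{1-\theta^2}$, and $G'=\theta G+\bar\theta G''$.

* **Concentration** (see Ledoux 2001). If $f$ is 1-Lipschitz, then $\operatorname{Var}f(G)\le1$ and $Ee^{\lambda(f(G)-Ef(G))}\le e^{\lambda^2/2}$. Each one-sided deviation from the median by more than $z\ge 0$ has probability at most $\bar\Phi(z)$.
* **Nelson (1973).** $E[f(G)g(G')]\le\|f(G)\|_p\|g(G')\|_{p'}$ for $p,p'>1$ with $(p-1)(p'-1)\ge\theta^2$.
* **Borell (1985).** If $P(G\in D)=\bar\Phi(x)$ and $P(G'\in D')=\bar\Phi(y)$, then $P(G\in D,G'\in D')\le P(\xi>x,\ \theta\xi+\bar\theta\xi'>y)$.
* **Ehrhard (1983).** For convex $f$, the function $t\mapsto\Phi^{-1}(P(f(G)\le t))$ is concave.
* **Anderson (1955).** If $\Gamma\preceq\Gamma'$, a symmetric convex set has no more mass under $N(\nu,\Gamma')$ than under $N(0,\Gamma)$, for any $\nu$.
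* **Carathéodory's extension theorem.** Every $\Sigma\in\mathcal T_n$ is the covariance of $n$ consecutive terms of a stationary Gaussian sequence on $\mathbb Z$.

Four elementary facts are used throughout.

**(F1)** For nonrandom $R$, $Z^R_{[j]}$ is a 1-Lipschitz function of $G$, where $Z=\Sigma^{1/2}G$. So it has variance at most 1, and it is within 3 of its mean with probability at least $8/9$.

**(F2)** We have $m_k\le A_k$, by Jensen's inequality and $ke^{\lambda Z_{[k]}}\le\sum_ie^{\lambda Z_i}$. By symmetry $m_k=-m_{n+1-k}$, so $m_k\ge0$ for $k\le n/2$.

**(F3)** Let $R$ be a uniformly random set of given size, independent of $Z$. Then $|R\cap T_k(Z)|$ is hypergeometric with mean $\nu=k|R|/n$ and variance at most $\nu$. Hence $Z^R_{[j]}\ge Z_{[k]}$ w.h.p. if $\nu/j\to\infty$, and $Z^R_{[j]}\le Z_{[k]}$ w.h.p. if $\nu/j\to0$.

**(F4)** On $[0,\infty)$, $e^{v^2/2}\bar\Phi(v)$ decreases from $1/2$ to 0. Also $\bar\Phi^{-1}(1/N)=\sqrt{2\log N}+o(1)$, and the maximum of $N$ independent standard normals is $\sqrt{2\log N}+o_P(1)$.

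Let $W$ be an independent copy of $Z$, and put
$$Y=\theta Z+\bar\theta W,\qquad V=\bar\theta Z-\theta W.$$
Then $Y$ and $V$ are independent, each with the law of $Z$. If an index $I$ is chosen using $Z$ and independent auxiliary randomness, then $W_I\sim N(0,1)$.

**Lemma A.1.** *Let $\Sigma\in\mathcal C_n$, $1\le j\le k\le n$ and $v=\sqrt{2\log(k/j)}$. Let $I$ be uniform on $T_j(Z)$. With probability at least $1-(k/j)\bar\Phi(v)$,*
$$\theta Z_{[j]}+\bar\theta W_I\le Y_{[k]}\qquad\text{or}\qquad\bar\theta Z_{[j]}-\theta W_I\le v. \tag{6}$$
*Moreover,*
$$m_j\le\sqrt{(m_k^+)^2+2\log(k/j)}+10. \tag{7}$$

*Proof.* Since $P(I=i\mid Z,W)\le1/j$ and $Y$ is independent of $V$,
$$P(I\in T_k(Y),\,V_I>v)\le\frac1j\sum_iP(i\in T_k(Y))\,\bar\Phi(v)=\frac kj\bar\Phi(v).$$
Outside this event, $Y_I\le Y_{[k]}$ or $V_I\le v$. As $Z_I\ge Z_{[j]}$, (6) follows.

By (F4), (6) has probability at least $1/2$. By (F1), with positive probability it holds together with $Z_{[j]}\ge m_j-3$, $Y_{[k]}\le m_k+3$ and $|W_I|\le3$. Thus, for every $\theta$,
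$$\theta(m_j-3)\le m_k^++6\qquad\text{or}\qquad\bar\theta(m_j-3)\le v+3.$$
Take $(\theta,\bar\theta)$ proportional to $(m_k^++6,\ v+3)$. Either alternative gives
$$m_j-3\le\sqrt{(m_k^++6)^2+(v+3)^2}\le\sqrt{(m_k^+)^2+v^2}+\sqrt{45}.\qquad\square$$

For stationary noise we choose the index differently. Let $h=\lceil n/2\rceil$ and $j'=\lceil j/2\rceil$. Draw $U$ uniformly from $\{0,\dots,n-h\}$. Then draw $I$ uniformly from the indices of the $j'$ largest values of $Z$ in the window $\{U+1,\dots,U+h\}$. We call $I$ the *window index of order $j$*. By stationarity, $I-U$ is independent of $U$. Hence
$$P(I=i)\le\frac1{n-h+1}\le\frac2n,\qquad P(I=i\mid Z)\le\frac2j. \tag{8}$$

Let $M$ be the $j'$th largest value in the window. Its law is the same for every window, and $Z_I\ge M$. The first and last windows cover $\{1,\dots,n\}$, so $Z_{[j]}\le\max(M_1,M_2)$, where $M_1$ and $M_2$ each have the law of $M$. By (F1),
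$$m_j\le EM+\tfrac12E|M_1-M_2|\le EM+1. \tag{9}$$

The hypercontractive step in the next proof is a list version of the agreement bound of Bogdanov and Mossel (2011).

**Lemma A.2.** *If $\Sigma\in\mathcal T_n$ and $1\le j\le k\le n/2$, then*
$$m_k\ge\frac{A_k}{A_j}\,m_j-12.$$

*Proof.* If $A_k\le2$, this follows from (F2). Otherwise put
$$\theta=\frac{A_k-2}{A_j},\qquad p'=\frac{A_k}2,\qquad p=1+\frac{\theta^2}{p'-1}.$$
Let $I$ be the window index of order $j$. Put $f_i=P(I=i\mid Z)$ and $b_i=P(i\in T_k(Y))$. By (8), $\|f_i\|_p\le(2/n)(n/j)^{1-1/p}$. Since $\sum_ib_i=k$, concavity gives $\sum_ib_i^{1/p'}\le n(k/n)^{1/p'}$. Nelson's inequality now yields
$$P(I\in T_k(Y))\le\sum_i\|f_i\|_p\,b_i^{1/p'}\le2\exp\Big\{\frac{(p-1)A_j^2}2-\frac{A_k^2}{2p'}\Big\}=2e^{-2}<\frac12.$$
So, with positive probability, $Y_I\le Y_{[k]}\le m_k+3$, $M\ge EM-3$ and $W_I\ge-3$. Therefore $m_k\ge\theta EM-9\ge\theta m_j-10$, by (9). Finally, $\theta m_j\ge(A_k/A_j)m_j-2$ by (F2). $\square$

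The last lemma is a form of the principle that nearly extremal maxima are superconcentrated (Chatterjee 2014). We use Ehrhard's inequality in the manner of Paouris and Valettas (2018).

**Lemma A.3.** *Let $\Sigma_n\in\mathcal C_n$, let $R_n$ be nonrandom with $|R_n|\to\infty$, and put $M_n=\max_{i\in R_n}Z_i$. Suppose that $t_n\ge\sqrt{2\log|R_n|}-O(1)$ and $\liminf P(M_n\ge t_n)>0$. Then $M_n=c_n+o_P(1)$ for some constants $c_n\ge t_n-o(1)$.*

*Proof.* Let $g_n(y)$ be the $\Phi(y)$-quantile of $M_n$, so that $M_n$ has the law of $g_n(\xi)$. The function $g_n$ is nondecreasing, and it is convex by Ehrhard's inequality. Put $b=\sqrt{2\log|R_n|}$. By (F4),
$$P\big(M_n>\sqrt{b^2+b}\big)\le|R_n|\,\bar\Phi\big(\sqrt{b^2+b}\big)\le\bar\Phi(\sqrt b),$$
so $g_n(\sqrt b)\le b+1/2$. By hypothesis, there is a fixed $y_0$ with $g_n(y_0)\ge t_n\ge b-O(1)$ for large $n$. For any fixed $y\ge y_0$, convexity bounds the slope of $g_n$ on $(-\infty,y]$ by $O(1)/(\sqrt b-y)$, which tends to 0. Take $c_n=g_n(0)$. $\square$

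### Proof of Theorem 2.1

Under independence, $Z^{S_0}_{[1]}=A+o_P(1)$. Markov's inequality and (F4) give $Z^{S_1}_{[j]}\le\sqrt{2\log(s/j)}$ w.h.p. With (5), this proves the second claim.

For the first claim, put
$$k_0=\lceil Ajn/s\rceil,\qquad k=\lceil A^2k_0\rceil,\qquad\theta=A_k/A.$$
Then $A_k=\sqrt{2\log(s/j)}+o(1)$ and $\theta\to\sqrt\gamma\in(0,1)$. By (F3), $Z^{S_1}_{[j]}\ge Z_{[k_0]}$ w.h.p. It therefore suffices to show that
$$Z_{[1]}-Z_{[k_0]}\le A-A_k+o_P(1). \tag{10}$$
We may assume that $A-m_1$ either tends to infinity or stays bounded.

In the first case, Lemma A.2 gives
$$m_1-m_{k_0}\le m_1-m_k\le(1-\theta)m_1+12=A-A_k-(1-\theta)(A-m_1)+12,$$
and (10) follows from (F1).

Now let $A-m_1=O(1)$, and let $I$ be the window index of order 1. We proceed in three steps.

*Step 1: the maximum concentrates.* The variable $Z_I$ has the law of the maximum over the first window. By (9) and (F1), Lemma A.3 applies to that maximum with $t_n=m_1-4$. Thus $Z_I=c_n+o_P(1)$ with $c_n\ge A-O(1)$. Since $Z_{[1]}$ is the larger of two window maxima, also $Z_{[1]}=c_n+o_P(1)$. The union bound gives $c_n\le A+o(1)$.

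*Step 2: a lower bound with positive probability.* We claim that
$$P(I\in T_k(Y))\le\tfrac12+o(1). \tag{11}$$
Put $w_i=P(I=i)\le2/n$ and $b_i=P(i\in T_k(Y))$. At most $n/A$ indices have $b_i>Ak/n$, and they contribute at most $2/A$ to the probability in (11). The indices with $w_i<1/(nA)$ contribute at most $1/A$. Uniformly over the remaining indices,
$$x_i:=\bar\Phi^{-1}(w_i)=A+o(1),\qquad y_i:=\bar\Phi^{-1}(b_i)\ge A_k-o(1).$$
Generate $U$ from one extra Gaussian coordinate, so that $\{I=i\}$ is an event for $G$ and $\{i\in T_k(Y)\}$ is an event for $G'$. Borell's inequality gives
$$P(I=i,\ i\in T_k(Y))\le w_i\,P(\theta\xi+\bar\theta\xi'>y_i\mid\xi>x_i).$$
Given $\xi>x_i$, we have $\theta\xi=A_k+o_P(1)$, uniformly in $i$. As $\bar\theta$ is bounded away from 0, the conditional probability is at most $1/2+o(1)$. Summing over $i$ proves (11).

Fix $\delta>0$. With probability at least $\Phi(\delta)-1/2-o(1)$, we have $I\notin T_k(Y)$, $W_I\ge-\delta$ and $Z_I\ge c_n-\delta$. On this event, $Y_{[k]}\ge Y_I\ge\theta c_n-2\delta$. Since $Y$ has the law of $Z$,
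$$\liminf P(Z_{[k]}\ge\theta c_n-2\delta)>0. \tag{12}$$

*Step 3: from positive probability to high probability.* By (F3), a random set $R$ of size $\lceil An/k\rceil$ satisfies
$$Z_{[k]}\le\max_{i\in R}Z_i\le Z_{[k_0]}\qquad\text{w.h.p.}$$
By averaging, some nonrandom sets $R_n$ of this size have the same property. Now $\sqrt{2\log|R_n|}=A_k+o(1)$ and $\theta c_n-2\delta\ge A_k-O(1)$. In view of (12), Lemma A.3 applies to $R_n$ and gives $Z_{[k_0]}\ge\theta c_n-2\delta-o_P(1)$. Hence
$$Z_{[1]}-Z_{[k_0]}\le(1-\theta)c_n+2\delta+o_P(1)\le A-A_k+2\delta+o_P(1).$$
Since $\delta$ is arbitrary, (10) holds. $\square$

### Proof of Theorem 2.2

Put $K=jn/s$ and $L=\sqrt{2\log K}$. Then $K\to\infty$, and $K\le n$ eventually. The infimum is nondecreasing in $\mu$ and $\Phi$ is a continuous distribution function. It therefore suffices to treat $\mu=L+x$ with $x$ fixed.

*Lower bound.* Let $k=\min(n,\lceil K\log K\rceil)$ and $v=\sqrt{2\log k}=L+o(1)$. Then $Z^{S_1}_{[j]}\ge Z_{[k]}$ w.h.p., by (F3) or trivially when $k=n$. We may assume that $m_k$ either tends to infinity or is bounded above.

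In the first case, use (7) with $j=1$ and the inequality $\sqrt{a^2+b^2}\le a+b-\frac12\min(a,b)$ for $a,b\ge0$. They give
$$m_1-m_k\le v-\tfrac12\min(m_k,v)+10.$$
So $\mu-(m_1-m_k)\to\infty$, and $P(d_*\ge j)\to1$ by (5) and (F1).

In the second case, apply (6) with $j=1$ and $\theta=L^{-2/3}$. It holds w.h.p., because $k\bar\Phi(v)\to0$. Its first alternative gives $Z_{[1]}\le O_P(L^{2/3})$. Its second gives $Z_{[1]}\le(v+\theta W_I)/\bar\theta=L+o_P(1)$. Hence $Z_{[1]}\le L+\delta$ w.h.p., for each $\delta>0$.

Let $N$ be the number of signals with $X_i>L+\delta$. Then
$$s\Phi(x-\delta)=EN\le j-1+sP(N\ge j).$$
Therefore $P(d_*\ge j)\ge P(N\ge j)-o(1)\ge\Phi(x-\delta)-o(1)$. Now let $\delta\to0$.

*Upper bound.* Let the first $l=\lfloor K/\log K\rfloor$ coordinates of $Z$ be independent, and let the others equal a further independent variable $\xi$. The expected number of signals among the first $l$ coordinates is $ls/n$, which is both $o(j)$ and $o(l)$. So w.h.p. these coordinates contain fewer than $j$ signals and at least $l/2$ members of $S_0$. Thus $Z^{S_0}_{[1]}\ge L-o_P(1)$, and $d_*\ge j$ requires $\mu+\xi>Z^{S_0}_{[1]}$. The probability of this is at most $\Phi(x)+o(1)$. $\square$

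### Proof of Proposition 2.1

For $\Sigma\in\mathcal T_n$, extend $Z$ to a stationary sequence on $\mathbb Z$. Take $N=\lceil4(n/s)\log n\rceil$ translates of $S_1$ by independent uniform shifts in $\{1-n,\dots,n-1\}$. A given $i\in\{1,\dots,n\}$ is left uncovered with probability at most $(1-s/(2n))^N\le n^{-2}$. Hence some $N$ translates cover $\{1,\dots,n\}$. The maxima over the translates have the same law, so the exponential concentration bound gives
$$m_1\le EZ^{S_1}_{[1]}+\sqrt{2\log N}=EZ^{S_1}_{[1]}+(\sqrt\beta+o(1))A.$$
By (F1), $r>\beta$ suffices.

For $r<\beta$, let $Z$ have period $p=\lfloor n/s\rfloor$ with independent values within a period, and take $S_1=\{p,2p,\dots,sp\}$. Then $Z^{S_1}_{[1]}=O_P(1)$, while $Z^{S_0}_{[1]}=(\sqrt\beta+o_P(1))A$.

For $\Sigma\in\mathcal C_n$, $r>1$ suffices because $m_1\le A$ and $EZ^{S_1}_{[1]}\ge0$. For $r<1$, let the signals share one noise variable and let all other coordinates be independent. $\square$

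### Proof of Theorem 2.3

(a) The functions $b\mapsto m^+_{\lceil n^b\rceil}/A$ are nonincreasing with values in $[0,1]$. Helly's theorem gives a pointwise convergent subsequence. Any limit satisfies (3), by (F2) and (7).

Conversely, let $q$ satisfy (3). Then $q$ is continuous and $q(b)^2\le1-b$. Put $N=\lceil\sqrt{\log n}\rceil$. For each $b\in\{0,1/N,\dots,1-1/N\}$, create a group of $\lceil n^{q(b)^2}/(8N)\rceil\le n^{q(b)^2}$ standard normals, and repeat each of them $\lceil n^b\rceil$ times. All these normals are independent. The number of coordinates used is at most $n/4+2Nn^{1-1/N}$, which is less than $n$ for large $n$. Set the remaining coordinates equal to one further independent variable $\xi$.

Fix $b_0<1$. The first grid point $b\ge b_0$ gives a group whose maximum occurs at least $\lceil n^{b_0}\rceil$ times. Hence $Z_{[\lceil n^{b_0}\rceil]}\ge(q(b_0)-o_P(1))A$.

Next let $u>q(b_0)$. The probability that $\xi$, or any variable in a group with $b\ge b_0$, exceeds $uA$ is at most $(N+1)n^{q(b_0)^2-u^2}$, which tends to 0. For $b<b_0$, (3) gives $b+q(b)^2\le b_0+q(b_0)^2$. So the expected number of coordinates above $uA$ in these groups is at most
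$$2Nn^{b_0+q(b_0)^2-u^2}=o(n^{b_0}).$$
Thus $Z_{[\lceil n^{b_0}\rceil]}\le uA$ w.h.p. By (F1), the profile at $b_0$ is $q(b_0)$. At $b_0=1$ it is 0, by (F2).

(b) With probability $1-s/n$, the last index in the ordering of $Z$ lies in $S_0$. In that case $d_{**}<n$.

Let $R$ be a uniformly random set of size $n^{1-b+o(1)}$, and let $c\ge0$ satisfy $b+c<1$. Apply (F3) with $k=\lceil n^{b+c\pm\delta}\rceil$; when $b+c=0$, use $Z_{[1]}$ as the upper bound. By (F1), (F2) and the continuity of $q$, letting $\delta\to0$ gives
$$Z^R_{[\lceil n^c\rceil]}/A\to q(b+c)\quad\text{in probability}. \tag{13}$$
The same holds for $-Z$. Substitute (13) into (5), with $b=\beta$ for $S_1$ and $b=0$ for $S_0$.

(c) The monotonicity follows from Lemma A.2. Together with (3), it gives the stated inequalities. Conversely, if they hold with $y>0$, use (4) with $\sigma=y/\sqrt{1-\beta}\le1$ and $\gamma=(1-\beta)x^2/y^2\in[1-\beta,1]$. If $y=0$, then $x=0$, and we take $\sigma=0$. $\square$

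### Proof of Theorem 3.1

For $|t|>3\ell$, the standard bound $|J_t(\ell)|\le(\ell/2)^{|t|}/|t|!$ gives $|J_t(\ell)|\le(e/6)^{|t|}\le2^{-|t|}$. The omitted coefficients therefore have absolute sum at most $\eta$. It follows that
$$1\le\Big|\sum_ta_te^{\mathrm it\omega}\Big|\le\kappa:=\frac{1+\eta}{1-\eta}\le\frac53\qquad\text{for all }\omega.$$
Let $Z=X-EX$, let $\tilde Z$ be its filtered version, and let $\Sigma_H$ be the covariance of $(Z_i)_{i\in H}$. Integrating against the spectral measure of a stationary extension gives
$$\Sigma_H\preceq\operatorname{Cov}(\tilde Z)\preceq\kappa^2\Sigma_H. \tag{14}$$

Let $m$ be the median of $\max_{i\in H}|Z_i|$, and put $z=\bar\Phi^{-1}(\alpha/3)$. By Anderson's inequality and concentration,
$$P\big(\max_H|\tilde X_i|<m-z\big)\le P\big(\max_H|Z_i|<m-z\big)\le\alpha/3.$$
Since $|H|\ge n/2$, two translates of $H$ cover $\{1,\dots,n\}$. So $P(\max_{i\le n}|Z_i|>m+z)\le2\alpha/3$. With probability at least $1-\alpha$, we therefore have $\max_i|Z_i|\le m+z\le\hat t$, and no coordinate with nonpositive mean exceeds $\hat t$. $\square$

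### Proof of Theorem 3.2

Write $\tilde X_i=\tilde Z_i+\mu D_i$, where $D_i=\sum_{l\in S_1}a_{l-i}$. By (14) and Anderson's inequality, $\max_H|\tilde Z_i|$ is stochastically dominated by $\kappa\max_i|Z_i|$. The latter equals $(q(0)+o_P(1))A$, since $\kappa\to1$.

Landau (2000) proved that $|J_t(\ell)|\le0.79\,\ell^{-1/3}$ for $t\ge0$, and $|J_{-t}|=|J_t|$. Hence $\max_t|a_t|=O(n^{-1/3})$. Also $|\sum_ta_t|\le\kappa$ and $\sum_ta_t^2\le\kappa^2$.

Each $D_i$ is the sum of $s$ draws without replacement from $(a_{l-i})_{l\le n}$. Bernstein's inequality applies to such sums (Hoeffding 1963, Theorem 4), here with $|ED_i|\le\kappa s/n$ and variance parameter at most $\kappa^2s/n$. A union bound gives
$$\max_{i\in H}|D_i|=O_P\big(\sqrt{n^{-\beta}\log n}+n^{-1/3}\log n\big).$$
So $\mu\max_H|D_i|=o_P(1)$. Since $\bar\Phi^{-1}(\alpha_n/3)=o(A)$, we obtain $\hat t\le(q(0)+o_P(1))A$.

By (13), the $\lceil n^c\rceil$th largest signal observation is $(\sqrt r+q(\beta+c)+o_P(1))A$, and the smallest is $(\sqrt r-q(\beta)+o_P(1))A$. By Theorem 3.1, w.h.p. no noise observation exceeds $\hat t$. This proves (a) and (b).

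Finally, every sequence in $\mathcal T_n$ has a subsequence with a profile. By Theorem 2.3(c), that profile satisfies
$$q(0)-q(\beta)\le q(0)\big(1-\sqrt{1-\beta}\big)\le1-\sqrt{1-\beta}.$$
The uniform statement follows from (a) with $c=0$. $\square$
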